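\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Variance Theorem for\\[2pt] Multi-Index Markov Chain Monte Carlo}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns posterior expectations for models that have to be discretized in several directions at once. For such models Jasra, Kamatani, Law and Zhou \cite{mimcmc} introduced a multi-index Markov chain Monte Carlo (MIMCMC) method. Their main theorem bounds the mean square error of a simplified estimator of each multi-increment. We give a short, self-contained proof of this bound. Once the likelihood and its normalizing constant are moved into the test function, the estimator is the ergodic average of one mixed difference times one bounded weight. The Cauchy--Schwarz inequality and a geometric series then finish the argument. The constant is explicit and reversibility is not needed. The test functions in the hypothesis of the theorem must be allowed to depend on the discretization index: a two-state example shows that the statement is otherwise false.

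\medskip
\noindent\textbf{Key words}: Multi-Index Monte Carlo, Markov chain Monte Carlo, Approximate Coupling, Doeblin Condition.
\end{abstract}

\section{Introduction}

Bayesian inference for a system that evolves in space and time usually requires a separate discretization in each direction. Multi-index Monte Carlo (MIMC) \cite{mimc}, which extends multilevel Monte Carlo \cite{giles}, writes the expectation of interest as a sum of mixed differences over the possible resolutions. If the laws in each difference can be closely coupled, then the expensive terms have small variance and need few samples.

Couplings of posteriors can rarely be sampled. The remedy of \cite{jasra}, carried over to several indices in \cite{mimcmc}, is to couple the priors, tilt the coupling by the largest of the likelihoods, run a Markov chain on the result and correct by importance weights. The main result of \cite{mimcmc}, Proposition 3.1 there, treats a simplified estimator in which the means of the weights are known. It states that after $N$ steps the mean square error (MSE) at index $\alpha$ is at most $CD(\alpha)/N$, where $D(\alpha)$ measures the size of mixed differences under the prior coupling.

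The only proof we know of is the original one. It first expands a variance under the tilted measure in terms of four auxiliary quantities, and bounds each of them \cite[Lemma A.1]{mimcmc}. For the remainder it refers to the two-level result \cite[Theorem 3.1]{jasra}. That result rests on a lemma from a further paper, and on a spectral gap obtained from a theorem of Roberts and Rosenthal on reversible chains \cite[Theorem 2.1]{rr}. The later works \cite{xu,law} study sequential Monte Carlo estimators, the first under an almost sure bound on the differences and the second by passing to unnormalized integrals.

In this article the bound is proved directly. We do not separate numerators from denominators, compare means under two measures, or use spectral theory. Two of the ingredients are known. The cancellation of the common denominator of the weights is used for unnormalized differences in \cite[Lemma A.1]{jasra} and in \cite{law}. The covariance estimate for Doeblin chains is classical; it is derived by regeneration, with the same constant, in \cite[Section 5]{lmn}, and we obtain it here in one line. What we add is that the normalizing constants can also be absorbed into the test function, after which nothing else remains to be estimated. This also identifies the single test function for which the mixed-difference hypothesis is needed. Like the theorem in \cite{mimcmc}, our result does not cover the self-normalized estimator.

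Section \ref{sec:model} fixes the notation. Section \ref{sec:approach} contains the estimator, the theorem with its complete proof, and the resulting cost bound. The appendix examines the mixed-difference hypothesis and is not used in the proof.

\section{Modelling Context}
\label{sec:model}

All functions are measurable, and $\mu(f)=\int f\,\dif\mu$. For each $\alpha\in\bbN_0^d$ we have a space $\mathsf{X}_\alpha\subseteq\mathsf{X}$, a prior $p_\alpha$ on it and a likelihood $g_\alpha(x)=g_\alpha(y|x)$, the data $y$ being fixed. The posterior at resolution $\alpha$ is
$$
\pi_\alpha(\dif x)=\frac{g_\alpha(x)\,p_\alpha(\dif x)}{c_\alpha},\qquad c_\alpha=p_\alpha(g_\alpha).
$$
A family of functions indexed by $\alpha$ is called \emph{bounded} if it is bounded uniformly in $\alpha$. The quantity of interest is a bounded family $\varphi_\alpha:\mathsf{X}_\alpha\to\bbR$. We suppose that $\pi_\alpha(\varphi_\alpha)$ tends to the continuum value $\pi(\varphi)$ as $\min_i\alpha_i\to\infty$. The letter $C$ denotes finite constants that do not depend on $\alpha$, on sample sizes or on the target accuracy.

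\subsection{MIMC Methods}

Let $e_1,\dots,e_d$ be the standard basis vectors. For an array $(a_\alpha)$ put $\Delta_ia_\alpha=a_\alpha-a_{\alpha-e_i}$ if $\alpha_i>0$, and $\Delta_ia_\alpha=a_\alpha$ otherwise. With $\Delta=\Delta_d\cdots\Delta_1$,
$$
\Delta a_\alpha=\sum_{i=1}^{k_\alpha}s_i\,a_{\alpha(i)},\qquad s_i=(-1)^{|\alpha-\alpha(i)|}.
$$
Here $\alpha(1),\dots,\alpha(k_\alpha)$ are the indices in $\bbN_0^d$ with $\alpha-\alpha(i)\in\{0,1\}^d$, and $|\cdot|$ is the sum of the coordinates. (In \cite{mimcmc} the terms of this sum are grouped in pairs.) MIMC estimates separately each summand of the telescoping identity
\begin{equation}\label{eq:tel}
\pi_L(\varphi_L)=\sum_{\alpha\in\cI_L}\Delta\pi_\alpha(\varphi_\alpha),\qquad \cI_L=\prod_{i=1}^d\{0,\dots,L_i\}.
\end{equation}

\section{Approach}
\label{sec:approach}

We recall the construction of \cite{mimcmc}. Let $Q_\alpha$ be a coupling of $p_{\alpha(1)},\dots,p_{\alpha(k_\alpha)}$ on $\mathsf{Z}_\alpha=\prod_i\mathsf{X}_{\alpha(i)}$, whose points are written $z=(x_1,\dots,x_{k_\alpha})$. The approximate coupling $\Pi_\alpha$ of the posteriors and the weights $H_{i,\alpha}$ are defined by
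$$
G_\alpha(z)=\max_i g_{\alpha(i)}(x_i),\qquad
\Pi_\alpha(\dif z)=\frac{G_\alpha(z)\,Q_\alpha(\dif z)}{Q_\alpha(G_\alpha)},\qquad
H_{i,\alpha}(z)=\frac{g_{\alpha(i)}(x_i)}{G_\alpha(z)}.
$$
For a family $h_\alpha:\mathsf{X}_\alpha\to\bbR$, we regard $\Delta h_\alpha$ as the function $z\mapsto\sum_is_ih_{\alpha(i)}(x_i)$ on $\mathsf{Z}_\alpha$.

\subsection{Method and Analysis}

Let $Z_1,Z_2,\dots$, with $Z_j=(X^j_1,\dots,X^j_{k_\alpha})$, be a Markov chain with a $\Pi_\alpha$-invariant kernel $\bbK_\alpha$. We take $Z_1\sim\Pi_\alpha$. This is implicit in \cite{mimcmc} and explicit in \cite{jasra}, on which the proof in \cite{mimcmc} relies. The simplified estimator of $\Delta\pi_\alpha(\varphi_\alpha)$ is
\begin{equation}\label{eq:est}
\widehat\varphi^N_\alpha=\sum_{i=1}^{k_\alpha}s_i\,
\frac{\frac1N\sum_{j=1}^N\varphi_{\alpha(i)}(X_i^j)H_{i,\alpha}(Z_j)}{\Pi_\alpha(H_{i,\alpha})}.
\end{equation}

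\begin{ass}[MIMCMC assumptions of \cite{mimcmc}]\leavevmode
\begin{itemize}
\item[{\rm(\textbf{A1})}] There are constants $0<\underline C<\overline C<\infty$ with $\underline C\le g_\alpha\le\overline C$ for all $\alpha$.
\item[{\rm(\textbf{A2})}] For bounded test functions $h_\alpha:\mathsf{X}_\alpha\to\bbR$ and bounded $f_\alpha:\mathsf{Z}_\alpha\to\bbR$,
$$
|Q_\alpha(f_\alpha\,\Delta h_\alpha)|\le C_1(\alpha),\qquad
\Var_{Q_\alpha}[\Delta h_\alpha]\le C_2(\alpha)^2,
$$
where $C_1(\alpha)$ and $C_2(\alpha)$ tend to zero as $\min_i\alpha_i\to\infty$.
\item[{\rm(\textbf{A3})}] There are $\xi\in(0,1)$ and probability measures $\nu_\alpha$ with $\bbK_\alpha(z,\cdot)\ge\xi\nu_\alpha$ for all $\alpha$ and $z$.
\end{itemize}
\end{ass}

In \cite{mimcmc}, (A3) also requires $\bbK_\alpha$ to be reversible; we have dropped this. In (A2) we allow the test function to depend on the index, as the sequel \cite{xu} does explicitly. Remark \ref{rem:A2} explains why this is necessary. Put
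$$
D(\alpha)=\max\{C_1(\alpha)^2,\,C_2(\alpha)^2,\,C_1(\alpha)C_2(\alpha)\},\qquad
\kappa=\overline C/\underline C,\qquad
\psi_\alpha=\frac{\varphi_\alpha g_\alpha}{c_\alpha}.
$$
By (A1), $|\psi_\alpha|\le\kappa|\varphi_\alpha|$, so the family $\psi$ is bounded.

\begin{prop}[Main result]\label{prop:main}
Under (A1) and (A3), for all $\alpha\in\bbN_0^d$ and $N\ge1$,
\begin{equation}\label{eq:general}
\bbE\Big[\big(\widehat\varphi_\alpha^N-\Delta\pi_\alpha(\varphi_\alpha)\big)^2\Big]
\le\frac{4\kappa}{\xi N}\,Q_\alpha\big((\Delta\psi_\alpha)^2\big).
\end{equation}
If (A2) also holds, even if only for $h=\psi$ and $f=1$, then
\begin{equation}\label{eq:main}
\bbE\Big[\big(\widehat\varphi_\alpha^N-\Delta\pi_\alpha(\varphi_\alpha)\big)^2\Big]
\le\frac{8\kappa}{\xi}\,\frac{D(\alpha)}{N}.
\end{equation}
\end{prop}

\begin{proof}
We omit the subscript $\alpha$ from $Q,\Pi,G,H_i,\bbK$ and $\nu$. Let $W=\dif Q/\dif\Pi=Q(G)/G$. By (A1), $W\le\kappa$. Since $\Pi(H_i)=c_{\alpha(i)}/Q(G)$, we have $H_i/\Pi(H_i)=Wg_{\alpha(i)}/c_{\alpha(i)}$, and \eqref{eq:est} becomes
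\begin{equation}\label{eq:key}
\widehat\varphi^N_\alpha=\frac1N\sum_{j=1}^NF(Z_j),\qquad F=W\,\Delta\psi_\alpha .
\end{equation}
The first two moments of $F$ are
\begin{equation}\label{eq:moments}
\Pi(F)=Q(\Delta\psi_\alpha)=\Delta\pi_\alpha(\varphi_\alpha),\qquad
\Pi(F^2)=Q\big(W(\Delta\psi_\alpha)^2\big)\le\kappa\,Q\big((\Delta\psi_\alpha)^2\big).
\end{equation}

By (A3), $R(z,\cdot)=\bbK(z,\cdot)-\xi\nu$ is a nonnegative measure of mass $1-\xi$. Let $u$ be bounded with $\Pi(u)=0$. Then $\bbK u$ has mean zero and differs from $Ru$ by a constant. By Cauchy--Schwarz and $\Pi R\le\Pi\bbK=\Pi$,
$$
\Pi\big((\bbK u)^2\big)=\Var_\Pi[Ru]\le\Pi\big((Ru)^2\big)\le(1-\xi)\,\Pi\big(R(u^2)\big)\le(1-\xi)\,\Pi(u^2).
$$
Iterating, and using Cauchy--Schwarz again, gives $\Pi(u\,\bbK^nu)\le\rho^n\,\Pi(u^2)$ with $\rho=\sqrt{1-\xi}$. Now take $u=F-\Pi(F)$. The left side of \eqref{eq:general} equals
$$
\frac1{N^2}\sum_{j,l=1}^N\Pi\big(u\,\bbK^{|j-l|}u\big)
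\le\frac{1+\rho}{1-\rho}\,\frac{\Pi(u^2)}{N}
=\frac{(1+\rho)^2}{\xi}\,\frac{\Pi(u^2)}{N}
\le\frac{4\,\Pi(F^2)}{\xi N}.
$$
Together with \eqref{eq:moments} this proves \eqref{eq:general}. Finally, (A2) gives
$Q((\Delta\psi_\alpha)^2)=[Q(\Delta\psi_\alpha)]^2+\Var_Q[\Delta\psi_\alpha]\le2D(\alpha)$, and \eqref{eq:main} follows.
\end{proof}

\begin{rem}[The test functions in (A2)]\label{rem:A2}
In \cite{mimcmc} the test function in (A2) is introduced as a bounded function on $\mathsf{X}$, and then carries an index in the inequalities. If only restrictions of one fixed function are admitted, the conclusion of the theorem can fail for $d=2$; see Proposition \ref{prop:counter}. On the other hand, no model satisfies (A2) for every bounded family at once, as $h_\alpha=(-1)^{|\alpha|}$ shows. So (A2) has to be understood as a condition on the families to which it is applied, with $C_1,C_2$ valid for those families.

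The proof above applies it to $\psi$ alone, and this instance is essentially unavoidable. Indeed $W\ge1/\kappa$, so for independent sampling from $\Pi_\alpha$, \eqref{eq:key} and \eqref{eq:moments} give the converse bound
$$
Q_\alpha\big((\Delta\psi_\alpha)^2\big)\le\kappa\Big\{N\,\Var[\widehat\varphi_\alpha^N]+\big(\Delta\pi_\alpha(\varphi_\alpha)\big)^2\Big\}.
$$
In the usual MIMC setting, with a common source of randomness and product rates, the distinction disappears. Lemma \ref{lem:rates} shows that it is then enough to assume (A2) for $g$ and $\varphi g$.
\end{rem}

\begin{rem}[Initial law]
If the law of $Z_1$ is at most $M\Pi_\alpha$, then the law of the whole chain is at most $M$ times the stationary one. Hence \eqref{eq:general} and \eqref{eq:main} hold with an extra factor $M$. For a chain started from the prior coupling $Q_\alpha$ one can take $M=\kappa$.
\end{rem}

\subsubsection{MIMC considerations}

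For completeness we deduce the cost bound \cite[Proposition 3.2]{mimcmc}, using the standard allocation of samples from \cite{giles,mimc}. Run independent stationary chains for the different indices, and let $\widehat\varphi^{\rm MI}_L=\sum_{\alpha\in\cI_L}\widehat\varphi_\alpha^{N_\alpha}$. As in \cite{mimcmc}, only the steps of the chains are counted in the cost.

\begin{ass}[MIMCMC rates]\label{ass:rates}
For some positive $w_i,\beta_i,\gamma_i$ and all $\alpha\in\bbN_0^d$:
\begin{itemize}
\item[{\rm(a)}] $|\Delta\pi_\alpha(\varphi_\alpha)|\le C\prod_i2^{-w_i\alpha_i}$;
\item[{\rm(b)}] $D(\alpha)\le C\prod_i2^{-\beta_i\alpha_i}$;
\item[{\rm(c)}] one step of the chain at index $\alpha$ costs at most $C\prod_i2^{\gamma_i\alpha_i}$.
\end{itemize}
\end{ass}

\begin{prop}[MIMCMC cost]\label{prop:cost}
Let the hypotheses of \eqref{eq:main} and Assumption \ref{ass:rates} hold, with $\beta_i>\gamma_i$ for each $i$ and $\sum_i\gamma_i/w_i\le2$. For each $\varepsilon\in(0,1)$ there are $L$ and $(N_\alpha)$ for which $\bbE[(\widehat\varphi_L^{\rm MI}-\pi(\varphi))^2]\le C\varepsilon^2$ and the cost is $\cO(\varepsilon^{-2})$.
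\end{prop}

\begin{proof}
Take $L_i=\lceil w_i^{-1}\log_2(1/\varepsilon)\rceil$ and $N_\alpha=\lceil\varepsilon^{-2}\prod_i2^{-(\beta_i+\gamma_i)\alpha_i/2}\rceil$. The sum $A=\sum_{\alpha\in\bbN_0^d}\prod_i2^{-(\beta_i-\gamma_i)\alpha_i/2}$ is finite. Each $\widehat\varphi_\alpha^{N_\alpha}$ is unbiased by \eqref{eq:moments}, so by \eqref{eq:tel} and (a) the total bias is at most $C\sum_i2^{-w_iL_i}\le C\varepsilon$ in absolute value. By independence, \eqref{eq:main} and (b), the variance is at most $CA\varepsilon^2$. By (c), the cost is at most $CA\varepsilon^{-2}+C\prod_i2^{\gamma_iL_i}\le C\varepsilon^{-2}$.
\end{proof}

\appendix

\section{Technical Results on (A2)}

The first result shows that index-independent test functions do not suffice in general. We consider the indices with $k_\alpha=2^d$, which are the ones analysed in \cite[Section 3.1]{mimcmc}.

\begin{prop}[A two-state example]\label{prop:counter}
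There is a model with $d=2$ and reversible kernels, satisfying (A1) and (A3), with the following property. Whenever $\alpha_1,\alpha_2\ge1$, every fixed $h:\mathsf{X}\to\bbR$ satisfies the inequalities of (A2) with $C_1(\alpha)=C_2(\alpha)=0$, and yet $\Var[\widehat\varphi^N_\alpha]>0$ for all $N$.
\end{prop}

\begin{proof}
Let $\mathsf{X}_\alpha=\mathsf{X}=\{0,1\}$ and $\varphi_\alpha(x)=x$. Let $g_\alpha(x)=(1+x)/3$, the likelihood of a success in a Bernoulli trial. With $U$ uniform on $(0,1)$ and $t_a=2^{-a-2}$, set
$$
X_{(a,b)}=\mathbf{1}\{U<t_a\}+\mathbf{1}\{U>1-t_b\}.
$$
Let $p_\alpha$ and $Q_\alpha$ be the marginal and joint laws of these variables, and let $\bbK_\alpha(z,\cdot)=\Pi_\alpha$. Then (A1), (A3) and reversibility hold, and $\pi_\alpha$ tends to the point mass at $0$.

Fix $\alpha=(a,b)$ with $a,b\ge1$. Every $h$ on $\{0,1\}$ is affine, so $h(X_{(a,b)})$ is the sum of a term free of $a$ and a term free of $b$. Hence $\Delta h_\alpha=0$ $Q_\alpha$-almost surely, which is the first claim.

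Next, $\psi_{(a,b)}(x)=2x/(1+t_a+t_b)$. On $\{1/4<U<3/4\}$ all four coupled variables are $0$, so $\Delta\psi_\alpha=0$. On $\{U<t_a\}$ all four are $1$, so
$$
\Delta\psi_\alpha=\int_{t_a}^{t_{a-1}}\!\!\int_{t_b}^{t_{b-1}}\frac{4\,\dif t\,\dif s}{(1+s+t)^3}>0 .
$$
Both configurations have positive mass under $Q_\alpha$, and hence under $\Pi_\alpha$. By \eqref{eq:key}, $\Var[\widehat\varphi_\alpha^N]=\Var_{\Pi_\alpha}[F]/N>0$.
\end{proof}

Requiring $C_1,C_2>0$ would not help, since here they may be chosen to decay arbitrarily fast. The function bounded in \cite[Lemma A.1]{mimcmc} is $\Delta(\varphi g)_\alpha/G_\alpha$, which vanishes almost surely in this example. All of the variance comes from the unequal denominators in \eqref{eq:est}, which that lemma does not include.

The second result shows that the normalizing constants do preserve product rates, when all resolutions are driven by the same randomness.

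\begin{lem}[Rates for the normalized family]\label{lem:rates}
Assume (A1). Suppose that variables $X_\alpha\sim p_\alpha$ are defined on one probability space, and that $Q_\alpha$ is the law of $(X_{\alpha(1)},\dots,X_{\alpha(k_\alpha)})$. Let $\beta_1,\dots,\beta_d>0$. If
$$
Q_\alpha\big((\Delta h_\alpha)^2\big)\le C\prod_{i=1}^d2^{-\beta_i\alpha_i}\qquad\text{for all }\alpha\in\bbN_0^d
$$
holds for $h=g$ and $h=\varphi g$, then it holds for $h=\psi$, with a different constant.
\end{lem}

\begin{proof}
Identify $h_\alpha$ with the random variable $h_\alpha(X_\alpha)$. For $S\subseteq\{i:\alpha_i>0\}$ write
$$
\Delta_S=\prod_{i\in S}\Delta_i,\qquad e_S=\sum_{i\in S}e_i,\qquad r_S(\alpha)=\prod_{i\in S}2^{-\beta_i\alpha_i/2}.
$$
By telescoping, $\Delta_Sh_\alpha$ is the sum of $\Delta h_{\alpha'}$ over the indices $0\le\alpha'\le\alpha$ that agree with $\alpha$ on $S$. Summing geometric series gives $\|\Delta_Sh_\alpha\|_2\le Cr_S(\alpha)$ for $h=g$ and $h=\varphi g$. Since $c_\alpha$ is the mean of $g_\alpha$, also $|\Delta_Sc_\alpha|\le Cr_S(\alpha)$.

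Apply the product rule $\Delta_i(c\psi)_\alpha=c_\alpha\Delta_i\psi_\alpha+(\Delta_ic_\alpha)\psi_{\alpha-e_i}$ once for each $i\in S$. As $c\psi=\varphi g$, this gives
$$
c_\alpha\,\Delta_S\psi_\alpha=\Delta_S(\varphi g)_\alpha-\sum_{\emptyset\ne T\subseteq S}(\Delta_Tc_\alpha)\,\Delta_{S\setminus T}\psi_{\alpha-e_T}.
$$
We have $c_\alpha\ge\underline C$ and $r_T(\alpha)\,r_{S\setminus T}(\alpha-e_T)=r_S(\alpha)$. Induction on the size of $S$, starting from the boundedness of $\psi$, therefore yields $\|\Delta_S\psi_\alpha\|_2\le Cr_S(\alpha)$. The choice $S=\{i:\alpha_i>0\}$ proves the lemma.
\end{proof}

\end{document}
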